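\documentclass[pra,onecolumn,notitlepage,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\tr}{tr}
\newcommand{\F}{\mathbb{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Degenerate Stabilizer Codes of Fixed Distance Gain No Dimension at Almost All Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hamming-type bounds compare degenerate stabilizer codes with a perfect sphere packing. Beyond distance three they do not tell us whether a degenerate code can match or beat the best nondegenerate one. We compare degenerate codes with the unknown optimum itself. Fix a prime power $q$ and a distance $d\geq2$. For all but $O(\log^{3}N)$ lengths $n\leq N$, we show that the largest dimension of a $q$-ary stabilizer code is attained by a nondegenerate code. If moreover $q>2$ or $n$ is even, then every optimal code is nondegenerate, and its redundancy is exactly that of the best classical additive code. For qubits at these lengths, having $\ell\leq\log_{2}N$ independent stabilizers of weight less than $d$ costs exactly $\ell$ checks beyond the classical redundancy whenever $n-\ell$ is even. The parity conditions cannot be dropped for $d=2$. We remove them for $d=3$ and, allowing $O(N^{0.92})$ exceptional lengths, for $d=4$. Whether they are needed for $d\geq5$ is left open.
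\end{abstract}

\maketitle

\section{Introduction}

A stabilizer code \cite{Gottesman,CRSS} differs from a classical additive code in two ways. Its checks must commute, which may force it to use more of them. It may also be degenerate, meaning that it need not distinguish all of its correctable errors, which may allow it to use fewer.

The effect of degeneracy has mostly been measured against the quantum Hamming bound. Zhang and Chen recently proved that degenerate codes obey this bound \cite{ZC1,ZC2}. Earlier, Nemec and Tansuwannont showed that long degenerate stabilizer codes fall short of it by about one qubit for each independent stabilizer of low weight \cite{NT}. At distance three, where the optimal codes are known and lie close to the bound, they deduced that degenerate codes can be optimal only at a sparse set of lengths. They pointed out that the situation at larger distances is hard to determine. There the optimal parameters are unknown, and they may lie far below any sphere-packing bound.

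In this paper we ask what degeneracy costs when it is measured against the best code. For almost all lengths, this can be answered exactly without knowing the best code. We state the answer here for qubits. Fix $d\geq 2$, and let $\rho(n)$ be the least number of binary checks of a classical additive quaternary code of length $n$ and distance $d$. For all but $O(\log^{3}N)$ lengths $n\leq N$, and for $0\leq\ell\leq\log_{2}N$, an $[\![n,k,d]\!]$ code with $\ell$ independent stabilizers of weight less than $d$ satisfies
\begin{equation}\label{intro}
k\leq n-\rho(n)-\ell,
\end{equation}
and equality is attained whenever $n-\ell$ is even. At all of these lengths some optimal code is nondegenerate, and at the even ones every optimal code is. For qudits of prime-power dimension $q>2$, every optimal code is nondegenerate at almost all lengths of both parities.

The reason is that $\rho(n)$ is a nondecreasing integer of size $O(\log n)$, so it is constant on long intervals. We show that removing the low-weight stabilizers of a good code, and making the checks of a classical code commute, each change the length by only $O(\log^{2}n)$. The second step must reach a prescribed length exactly, because stabilizer codes cannot be shortened at will. This is where parity enters.

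\section{Degenerate Codes and Additive Codes}

Let $q=p^{m}$ with $p$ prime, and let $\tr$ be the trace from $\F_{q}$ to $\F_{p}$. Pauli operators on one qudit, up to phase, correspond to elements of $V=\F_{q}^{2}$, which carries the nondegenerate alternating form
\begin{equation}
\langle(a,b),(a',b')\rangle=\tr(ab'-a'b).
\end{equation}
We extend the form to $V^{n}$ by summing over positions. The weight of $e\in V^{n}$ is its number of nonzero positions. Subspaces, linear maps and dimensions are taken over $\F_{p}$.

A stabilizer code of length $n$ corresponds to a subspace $S\subseteq V^{n}$ with $S\subseteq S^{\perp}$ \cite{CRSS,KKKS}. It has $r=\dim S$ generators and encodes $k=n-r/m$ qudits. We always require $k>0$. Throughout, $d\geq2$, and ``distance $d$'' means distance at least $d$: every element of $S^{\perp}$ of weight less than $d$ lies in $S$. Put
\begin{equation}
\ell(S)=\dim\operatorname{span}\{s\in S:\wt(s)<d\}.
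\end{equation}
The code is \emph{degenerate} (with respect to $d$) if $\ell(S)>0$. It is \emph{optimal} if it has the fewest generators, and hence the largest dimension, among stabilizer codes of length $n$ and distance $d$.

We describe classical codes by their checks. An \emph{$(n,r)$ check system} is a linear map
\begin{equation}
h\colon V^{n}\to\F_{p}^{r},\qquad h(e)=\sum_{j=1}^{n}h_{j}(e_{j}),
\end{equation}
such that $h(e)\neq0$ whenever $0<\wt(e)<d$. Its kernel is an additive code of distance $d$ over an alphabet of size $q^{2}$. Its \emph{rows} are the vectors $s_{1},\dots,s_{r}\in V^{n}$ defined by $h(e)_{i}=\langle s_{i},e\rangle$. They need not be mutually orthogonal.

Let $\rho(n)$ be the least $r$ for which an $(n,r)$ check system exists, and set $\rho(n)=0$ for $n\leq0$. Deleting positions from a check system leaves a check system, so $\rho$ is nondecreasing. There are fewer than $(q^{2}n)^{d-1}$ nonzero vectors of weight less than $d$, and a uniformly random linear map sends each of them to zero with probability $p^{-r}$. Together with the classical Hamming bound, this gives, for $n\geq 1$ and $t=\lfloor(d-1)/2\rfloor$,
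\begin{equation}\label{rhobounds}
\log_{p}\sum_{i=0}^{t}(q^{2}-1)^{i}\binom{n}{i}\leq\rho(n)\leq\left\lceil(d-1)\log_{p}(q^{2}n)\right\rceil.
\end{equation}

\section{Earlier Bounds and Constructions}

The quantum Hamming bound was first proved for nondegenerate codes \cite{EM}. Gottesman extended it to degenerate qubit stabilizer codes with $t\leq2$ \cite{Gottesman}, Li and Xing to all sufficiently long codes of a given distance \cite{LX}, and Dallas et al.\ to qubit codes with $d<127$ \cite{DAL}. The general case is due to Zhang and Chen \cite{ZC1,ZC2}. A strengthened form of the bound is studied in \cite{YLO,GZ}.

Nemec and Tansuwannont \cite{NT} refined Gottesman's argument. They proved that a qubit stabilizer code of distance $2t+1$ with $\ell(S)\geq\ell$ satisfies
\begin{equation}\label{ntbound}
n-k\geq\ell+\log_{2}\sum_{i=0}^{t}3^{i}\binom{n-2t\ell}{i}
\end{equation}
once $n$ is large in terms of $\ell$ and $t$. Such a bound rules out the optimality of degenerate codes only when some code is known to beat it. For $d=3$ those codes come from the classification of Yu et al.\ \cite{Yu}, who also found nondegenerate optimal codes at every length $n\geq 5$ except $n=6$. We know of no comparable result for long codes of any distance $d\geq4$.

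Our constructions use the puncture code of Rains \cite{Rains}; see also \cite{CRSS,GBR,KKKS}. Let $h$ be an $(M,r)$ check system whose $i$-th row has entry $(a_{ij},b_{ij})$ at position $j$. For $c\in\F_{q}$ define the matrix
\begin{equation}
\Omega_{j}(c)=\Big(\tr\big(c\,(a_{ij}b_{i'j}-a_{i'j}b_{ij})\big)\Big)_{1\leq i,i'\leq r}.
\end{equation}
The map $\Omega_{j}$ is linear, and it takes values in the alternating $r\times r$ matrices, a space of dimension $\binom{r}{2}$. The \emph{puncture code} of $h$ consists of all $c\in\F_{q}^{M}$ with $\sum_{j}\Omega_{j}(c_{j})=0$. For qubits,
\begin{equation}\label{binaryomega}
\Omega_{j}(1)=x_{j}z_{j}^{T}+z_{j}x_{j}^{T},\qquad\text{where } x_{j}=h_{j}(1,0),\quad z_{j}=h_{j}(0,1).
\end{equation}

\begin{lemma}[Rains]\label{rains}
Suppose that the puncture code of an $(M,r)$ check system has a word of weight $n>r$. Then there is a nondegenerate stabilizer code of length $n$ and distance $d$ with at most $r$ generators.
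\end{lemma}
\begin{proof}
Let $c$ be the word. Keep only the positions with $c_{j}\neq0$, and replace each entry $(a_{ij},b_{ij})$ by $(c_{j}a_{ij},b_{ij})$. The new rows are mutually orthogonal. Let $S$ be their span. Since $\langle(c_{j}a,b),(x,y)\rangle=\langle(a,b),(x,c_{j}y)\rangle$, every element of $S^{\perp}$ gives an element of $\ker h$ of the same weight. Thus $S^{\perp}$ has no nonzero element of weight less than $d$.
\end{proof}

\section{The Cost of Degeneracy}

We begin with a lower bound. Its proof is the argument of \cite{Gottesman} and \cite[Lemma 1]{NT}, stopped before the spheres are counted.

\begin{lemma}\label{remove}
Let $S$ be a stabilizer code of length $n$ and distance $d$ with $r$ generators. Let $S_{0}\subseteq S$ be a subspace that contains every element of $S$ of weight less than $d$ and is supported on a set of $\sigma$ positions. Then
\begin{equation}
r\geq\dim S_{0}+\rho(n-\sigma).
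\end{equation}
\end{lemma}
\begin{proof}
Let $T$ be that set of positions. Extend a basis of $S_{0}$ to a basis of $S$ by $s_{1},\dots,s_{r'}$, where $r'=r-\dim S_{0}$. For $e$ supported outside $T$, put $h(e)_{i}=\langle s_{i},e\rangle$. Suppose that $h(e)=0$ and $\wt(e)<d$. As $e$ is also orthogonal to $S_{0}$, it lies in $S^{\perp}$, hence in $S$, and hence in $S_{0}$. It is then supported on $T$, so $e=0$. Thus $h$ is an $(n-\sigma,r')$ check system.
\end{proof}

To match this bound we need words of prescribed weight in the puncture code of an arbitrary check system. The following statement is proved in the Appendix.

\begin{proposition}\label{weights}
Let $h$ be an $(M,r)$ check system, let $D=\binom{r}{2}$, and let $pD+3\leq n\leq M-D$. The puncture code of $h$ has a word of weight exactly $n$ if $q>2$, or if $n$ is even, or if it has some word of odd weight.
\end{proposition}

From now on $N\geq1$ is an upper limit on the length, and
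\begin{equation}\label{parameters}
R=\left\lceil(d-1)\log_{p}(2q^{2}N)\right\rceil,\qquad w\text{ is any integer with }w\geq pR^{2}.
\end{equation}
By Eq.~\eqref{rhobounds}, $\rho(2N)\leq R$. Also $R\geq3$ and $R\geq2(d-1)\geq d$, so that $w\geq18$ and $w/(2d)\geq R$.

\begin{theorem}\label{sandwich}
Let $w<n\leq N$, and let $\ell$ be an integer with $0\leq\ell\leq w/(2d)$.
\begin{enumerate}
\item[(a)] Every stabilizer code of length $n$ and distance $d$ with $\ell(S)\geq\ell$ has at least $\rho(n-w)+\ell$ generators.
\item[(b)] Suppose that $m$ divides $\ell$, and that $q>2$ or $n-\ell$ is even. Then some stabilizer code of length $n$ and distance $d$ with $\ell(S)=\ell$ has at most $\rho(n+w)+\ell$ generators.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $S_{0}$ be the span of the elements of $S$ of weight less than $d$. It has a basis of such elements, so it is supported on at most $d\,\ell(S)$ positions. If $d\,\ell(S)\leq w$, the claim follows from Lemma~\ref{remove}. Otherwise
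\begin{equation}
\dim S\geq\ell(S)>\frac{w}{2d}+\frac{w}{2d}\geq R+\ell\geq\rho(n-w)+\ell.
\end{equation}

(b) Take an $(M,r)$ check system with $M=n+w\leq2N$ and $r=\rho(M)\leq R$. Put $D=\binom{r}{2}$ and $n'=n-\ell/m$. We have $pD\leq w/2$, $\ell\leq w/4$ and $3\leq w/4$. Therefore
\begin{equation}
pD+3\leq\tfrac{3}{4}w<n'\leq M-D,
\end{equation}
and also $n'>r$. Proposition~\ref{weights} and Lemma~\ref{rains} give a nondegenerate code $S'$ of length $n'$ with at most $r$ generators.

Append $\ell/m$ qudits in the state $|0\rangle$. Their stabilizer $Z$ has dimension $\ell$ and is spanned by vectors of weight one. The new code is $S=S'\oplus Z$, and $S^{\perp}=S'^{\perp}\oplus Z$. Every element of $S^{\perp}$ of weight less than $d$ lies in $Z$. Thus $S$ has distance $d$ and $\ell(S)=\ell$.
\end{proof}

For qubit codes of odd length we need one more construction. It adds a qubit and a generator without creating a stabilizer of low weight.

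\begin{lemma}\label{extend}
Let $q=2$ and let $h$ be an $(M,r)$ check system. Let $J$ be the support of a word of its puncture code, with $r<|J|<M$, and suppose that $h$ maps $V^{J}$ onto $\F_{2}^{r}$. Then there is a nondegenerate stabilizer code of length $|J|+1$ and distance $d$ with at most $r+1$ generators.
\end{lemma}
\begin{proof}
Let $s_{1},\dots,s_{r}\in V^{J}$ be the rows of $h$ restricted to $J$. They are mutually orthogonal. Pick $j_{0}\notin J$, put $y=h_{j_{0}}(1,0)$, and choose $g\in V^{J}$ with $h(g)=y$. Add one position to $J$, and let $S$ be spanned by
\begin{equation}
\big(s_{i}\mid(0,y_{i})\big)\quad(1\leq i\leq r)\qquad\text{and}\qquad\big(g\mid(1,0)\big).
\end{equation}
These vectors are mutually orthogonal, because $\langle s_{i},g\rangle=y_{i}=\langle(0,y_{i}),(1,0)\rangle$.

Let $(e\mid(a,b))\in S^{\perp}$ have weight less than $d$. Orthogonality to the first $r$ vectors says that $h(e)+h_{j_{0}}(a,0)=0$. Since $h$ is a check system, $e=0$ and $a=0$. Orthogonality to the last vector then gives $b=0$.
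\end{proof}

Call a length $n$ with $1\leq n\leq N$ \emph{regular} if $\rho(n-w)=\rho(n+w)$. Since $\rho(1)>0=\rho(0)$, a regular length exceeds $w$. At regular lengths the two bounds of Theorem~\ref{sandwich} coincide.

\begin{theorem}\label{main}
Let $q=p^{m}$, let $d\geq2$, and let $R$ and $w$ be as in Eq.~\eqref{parameters}. All but at most $2wR$ of the lengths $n\leq N$ are regular. At a regular length $n$, the following hold for stabilizer codes of distance $d$.
\begin{enumerate}
\item[(i)] For $0\leq\ell\leq w/(2d)$, every code with $\ell(S)\geq\ell$ has at least $\rho(n)+\ell$ generators. Equality is attained provided that $m$ divides $\ell$ and that $q>2$ or $n-\ell$ is even.
\item[(ii)] If $q>2$ or $n$ is even, then every optimal code is nondegenerate and has exactly $\rho(n)$ generators. All of its nonzero stabilizers have weight greater than $w$.
\item[(iii)] In every case, some optimal code is nondegenerate, and every optimal code has $\ell(S)\leq1$.
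\end{enumerate}
\end{theorem}
\begin{proof}
Call an integer $x$ a jump if $\rho(x+1)>\rho(x)$. A length $n$ fails to be regular exactly when $x-w<n\leq x+w$ for some jump $x$. There are at most $\rho(N)\leq R$ jumps below $N$, and the first is $x=0$. That jump accounts for at most $w$ lengths, and each of the others for at most $2w$. All jumps $x\geq N$ together account for at most $w$ lengths $n\leq N$. The total is at most $2wR$.

Now let $n$ be regular, and write $\rho=\rho(n)$. Part (i) follows from Theorem~\ref{sandwich}. It applies in particular to $\ell=0,1,2$, since $w/(2d)\geq3$.

Under the hypothesis of (ii), part (i) with $\ell=0$ shows that the optimal codes have $\rho$ generators. With $\ell=1$ it shows that they are nondegenerate. If one of them had a nonzero stabilizer $s$ of weight at most $w$, then Lemma~\ref{remove}, applied to the span of $s$, would give $\rho\geq1+\rho(n-w)=1+\rho$. This proves (ii).

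It remains to prove (iii) when $q=2$ and $n$ is odd. Take an $(n+w,\rho)$ check system $h$. The number $n-1$ is even and at least $w$, so Proposition~\ref{weights} gives a word of weight $n-1$ in the puncture code. Let $J$ be its support. The restriction of $h$ to $V^{J}$ has rank at least $\rho(n-1)=\rho$, so it is onto. Lemma~\ref{extend} now gives a nondegenerate code of length $n$ with at most $\rho+1$ generators. By (i), degenerate codes need at least $\rho+1$ generators, and codes with $\ell(S)\geq2$ need at least $\rho+2$. Both claims follow.
\end{proof}

\begin{corollary}\label{almostall}
Fix a prime power $q$ and $d\geq2$. For all but $O(\log^{3}N)$ lengths $n\leq N$, some optimal stabilizer code of length $n$ and distance $d$ is nondegenerate, and if $q>2$ or $n$ is even then all of them are.
\end{corollary}
\begin{proof}
Take $w=pR^{2}$ in Theorem~\ref{main}. There are at most $2pR^{3}$ exceptions.
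\end{proof}

The same choice of $w$ gives Eq.~\eqref{intro}, since $\log_{2}N\leq R\leq w/(2d)$ for qubits. Theorem~\ref{main} is uniform in $d$, so for fixed $q$ the number of exceptions is still $o(N)$ when $d=o(N^{1/3}/\log N)$. A larger choice of $w$ shows that optimal codes are usually very far from degenerate.

\begin{corollary}
Fix a prime power $q$ and $d\geq2$. For all but $O(N/\log N)$ lengths $n\leq N$, restricted to even lengths if $q=2$, every nonzero stabilizer of every optimal code has weight greater than $n/\log^{2}n$.
\end{corollary}
\begin{proof}
For large $N$, take $w=\lceil N/\log^{2}N\rceil$ in Theorem~\ref{main}(ii).
\end{proof}

Degenerate optimal codes do occur at infinitely many lengths.

\begin{corollary}\label{exceptions}
Fix a prime $q=p$ and $d\geq3$. There are at least $t\log_{p}N-O(1)$ lengths $n\leq N$ at which some optimal code is degenerate.
\end{corollary}
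\begin{proof}
By Theorem~\ref{sandwich}(b), a code exists at some length $n_{0}$. For $n\geq n_{0}$, let $r(n)$ be the optimal number of generators. Appending a qudit in the state $|0\rangle$ gives $r(n+1)\leq r(n)+1$, and when equality holds the resulting degenerate code is optimal. This happens for at least $r(N)-r(n_{0})$ lengths up to $N$. By Theorem~\ref{sandwich}(a) with $w=pR^{2}$ and Eq.~\eqref{rhobounds}, we have $r(N)\geq\rho(N-pR^{2})\geq t\log_{p}N-O(1)$.
\end{proof}

We now return to qubit codes of odd regular length. By Theorem~\ref{main}(i) with $\ell=0$ and $\ell=1$, there are two possibilities. Either the optimum is $\rho(n)$ generators and all optimal codes are nondegenerate, or the optimum is $\rho(n)+1$ and a degenerate code ties with the best nondegenerate one.

The second possibility occurs for $d=2$. There $\rho(n)=2$ for $n\geq1$. In any $(n,2)$ check system, each $\Omega_{j}(1)$ is the unique nonzero alternating $2\times2$ matrix, so the two rows cannot be orthogonal when $n$ is odd. For $d=3$ and $d=4$, on the other hand, a check system can be altered to remove any such obstruction. We prove the following in the Appendix. The case $d=4$ uses the polynomial-method bound on tri-colored sum-free sets.

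\begin{proposition}\label{oddword}
There is an absolute constant $C$ with the following property. Let $q=2$ and $d\in\{3,4\}$, and suppose that an $(M,r)$ check system exists with $r\geq8$. Then there is an $(M',r)$ check system whose puncture code has a word of odd weight, where $M'\geq M-255$ if $d=3$ and $M'\geq M-CM^{0.912}$ if $d=4$.
\end{proposition}

\begin{corollary}\label{smalld}
Let $q=2$ and $d\in\{3,4\}$. Apart from $O(\log^{3}N)$ lengths $n\leq N$ if $d=3$, and $O(N^{0.92})$ lengths if $d=4$, every optimal code is nondegenerate and Eq.~\eqref{intro} is attained for every $0\leq\ell\leq\log_{2}N$.
\end{corollary}
\begin{proof}
Take $w=2R^{2}+w_{1}$, where $w_{1}=255$ if $d=3$ and $w_{1}=255+\lceil C(2N)^{0.912}\rceil$ if $d=4$. Then $2wR$ has the stated size. Let $n$ be regular. Since $n>255$, Eq.~\eqref{rhobounds} gives $\rho(n)\geq8$. Apply Proposition~\ref{oddword} to an $(n+w,\rho(n))$ check system. The result has $\rho(n)$ checks, at least $n+2R^{2}$ positions, and a word of odd weight in its puncture code. With this system, the proof of Theorem~\ref{sandwich}(b) works for both parities. Hence so do the proofs of Theorem~\ref{main}(i) and (ii).
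\end{proof}

For $d=3$, the nondegeneracy statement was already known with a smaller exceptional set \cite{NT,Yu}.

At $d=5$ the parity obstruction is present in the classical codes of Dumer and Zinoviev \cite{DZ}. Let $Q=2^{s}$ with $s\geq3$ odd, and let $\theta\in\F_{4}\setminus\F_{2}$. Let $u_{1},\dots,u_{M}$, with $M=(Q+1)/3$, represent the cosets of $\F_{4}^{*}$ in the group $U=\{u\in\F_{Q^{2}}:u^{Q+1}=1\}$. Put $h_{j}(a,b)=(a+b\theta)u_{j}\in\F_{Q^{2}}\cong\F_{2}^{2s}$.

If three or four distinct elements of $U$ sum to zero, then raising to the $Q$-th power shows that their inverses do too. Three such elements are the roots of a polynomial $X^{3}+c$, so they lie in one coset. Four would be the roots of a polynomial $X^{4}+c'X^{2}+c$, which is a square, and this is impossible. Thus $h$ is an $(M,2s)$ check system for $d=5$. It has the least possible redundancy, since $1+3M+9\binom{M}{2}>2^{2s-1}$.

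The alternating form $B(u,v)=\operatorname{Tr}_{\F_{Q}/\F_{2}}(uv^{Q}+u^{Q}v)$ satisfies $B(u_{j},\theta u_{j})=\operatorname{Tr}_{\F_{Q}/\F_{2}}(1)=1$ for every $j$. Since $B(x,z)$ is a linear function of $xz^{T}+zx^{T}$, Eq.~\eqref{binaryomega} shows that every word of the puncture code has even weight. So the parity hypothesis of Proposition~\ref{weights} is needed even for optimal classical codes of distance five. This does not exclude other codes of odd length with the same redundancy.

\section{Conclusion}

For a fixed distance and almost all lengths, degeneracy does not increase the dimension of a stabilizer code. Except possibly at odd qubit lengths, it strictly decreases the dimension, and the optimal redundancy is exactly the classical one. This extends the distance-three picture of \cite{NT} to distances at which the optimal parameters are unknown. It also shows that the loss of one check per low-weight generator in Eq.~\eqref{ntbound} is the exact cost, in the range covered by Theorem~\ref{main}(i).

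For qubits with $d\geq5$, we have not decided whether degenerate codes tie with nondegenerate ones at a positive proportion of odd lengths. The Dumer--Zinoviev example suggests that this could happen at $d=5$. For odd prime $q$ and $d\geq3$, Corollaries~\ref{almostall} and \ref{exceptions} place the number of lengths up to $N$ with a degenerate optimal code between constant multiples of $\log N$ and $\log^{3}N$. We do not know its true order.

One may also ask whether a nondegenerate code is optimal at every sufficiently large length. When $q>2$ or $n$ is even, Theorem~\ref{sandwich} shows that a strict advantage for degeneracy requires $\rho$ to grow by at least two over an interval of length $O(\log^{2}n)$ around $n$. Excluding such growth is a question about classical codes alone. Our methods do not address nonadditive codes, or distances proportional to the length.

\appendix
\section*{Appendix}

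We first prove two zero-sum lemmas. For even $n>D$, the first one follows from a theorem of Sidorenko \cite[Theorem 5.9]{Sidorenko}. The device of swapping vectors within pairs comes from the binormal form of Enomoto, Frankl, Ito and Nomura \cite{EFIN}. We give a proof because we also need odd $n$.

\begin{lemma}\label{binary}
Let $v_{1},\dots,v_{M}\in\F_{2}^{D}$ with $M\geq2D+3$, and let $D\leq n\leq M-D$. Suppose that $n$ is even, or that some odd number of the vectors sum to zero. Then some $n$ of the vectors, with distinct indices, sum to zero.
\end{lemma}
\begin{proof}
Choose as many disjoint pairs of indices $\{i_{1},i_{1}'\},\dots,\{i_{s},i_{s}'\}$ as possible such that the vectors $\delta_{a}=v_{i_{a}}+v_{i_{a}'}$ are linearly independent. Let $W$ be their span. Since $s\leq D$, at least three indices are unpaired. By maximality, all unpaired vectors lie in one coset $u+W$.

We claim that the paired vectors lie in $u+W$ as well. The two vectors of a pair lie in a common coset of $W$. Suppose that for the $a$-th pair this coset is not $u+W$, and let $W'$ be the span of the $\delta_{b}$ with $b\neq a$. The set $u+W$ is a union of two cosets of $W'$, so there are distinct unpaired indices $j,j'$ with $v_{j}+v_{j'}\in W'$. Replace the $a$-th pair by $\{i_{a},j\}$ and $\{i_{a}',j'\}$. Their sums $\gamma$ and $\gamma'$ satisfy $\gamma\notin W$ and $\gamma+\gamma'\in\delta_{a}+W'$. We now have $s+1$ disjoint pairs with independent sums, a contradiction.

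Select the indices $i_{1},\dots,i_{s}$ and any $n-s$ unpaired indices. This is possible because $0\leq n-s\leq M-2s$. The selected vectors sum to an element of $nu+W$. If $n$ is even, this coset is $W$. If an odd number of the vectors sum to zero, then $u\in W$, and the coset is again $W$. The sum therefore equals $\sum_{a\in A}\delta_{a}$ for some set $A$. Replacing $i_{a}$ by $i_{a}'$ for each $a\in A$ makes it zero.
\end{proof}

\begin{lemma}\label{oddprime}
Let $p$ be odd, let $v_{1},\dots,v_{M}\in\F_{p}^{D}$, and let $(p-1)D\leq n\leq M-D$. Then there is $c\in\F_{p}^{M}$ of weight exactly $n$ with $\sum_{j}c_{j}v_{j}=0$.
\end{lemma}
\begin{proof}
Reorder the vectors so that $v_{1},\dots,v_{s}$ is a basis of their span $W$. Since $M\geq pD\geq ps$, we can choose distinct further indices $j(a,x)$ for $1\leq a\leq s$ and $x\in\F_{p}^{*}$. Put
\begin{equation}
\delta_{a}=\beta_{a}v_{a}+\sum_{x\in\F_{p}^{*}}v_{j(a,x)}.
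\end{equation}
The determinant of $\delta_{1},\dots,\delta_{s}$ in the basis $v_{1},\dots,v_{s}$ is a multilinear polynomial in $\beta_{1},\dots,\beta_{s}$, in which $\beta_{1}\cdots\beta_{s}$ has coefficient one. A nonzero multilinear polynomial cannot vanish on all of $\{1,-1\}^{s}$. We may therefore fix signs $\beta_{a}$ for which the $\delta_{a}$ form a basis of $W$.

Given $y\in\F_{p}^{s}$, set $c_{a}=\beta_{a}y_{a}$ and $c_{j(a,x)}=y_{a}+x$. Whatever the value of $y_{a}$, exactly $p-1$ of these $p$ coefficients are nonzero. Among the other $M-ps$ indices, give coefficient one to a fixed set of $n-(p-1)s$, and zero to the rest. This is possible because $(p-1)s\leq n\leq M-s$. Then $c$ has weight $n$ for every $y$, and
\begin{equation}
\sum_{j}c_{j}v_{j}=u+\sum_{a=1}^{s}y_{a}\delta_{a}
\end{equation}
for some $u\in W$ that does not depend on $y$. A suitable $y$ makes this zero.
\end{proof}

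\begin{proof}[Proof of Proposition~\ref{weights}]
Identify the alternating $r\times r$ matrices with $\F_{p}^{D}$. The hypothesis $pD+3\leq n\leq M-D$ implies the numerical hypotheses of both lemmas. If $p$ is odd, apply Lemma~\ref{oddprime} to $v_{j}=\Omega_{j}(1)$. If $q=2$, apply Lemma~\ref{binary} to the same vectors.

Suppose that $q=2^{m}\geq4$, and fix $\alpha\in\F_{q}\setminus\F_{2}$. We choose $c_{j}\in\{1,\alpha,1+\alpha\}$ in turn and put $v_{j}=\Omega_{j}(c_{j})$. Let $A_{j}$ be the affine space of linear functionals $\lambda$ on $\F_{2}^{D}$ with $\lambda(v_{1})=\dots=\lambda(v_{j})=1$. If $A_{j-1}$ is empty, take $c_{j}=1$. Otherwise pick $\lambda\in A_{j-1}$. The values of $\lambda\circ\Omega_{j}$ at $1$, $\alpha$ and $1+\alpha$ sum to zero, so one of them is zero. Choose $c_{j}$ accordingly. Then $A_{j}$ is properly contained in $A_{j-1}$.

Since $A_{0}$ has dimension $D$, the space $A_{D+1}$ is empty. The equations $\lambda(v_{j})=1$ are thus inconsistent, which means that an odd number of the $v_{j}$ sum to zero. By Lemma~\ref{binary}, some $n$ of the $v_{j}$ sum to zero. Keeping $c_{j}$ at those indices and putting zero elsewhere gives the required word.
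\end{proof}

For the last proof we use the following theorem of Kleinberg \cite{Kleinberg}, which is based on the polynomial method of Croot, Lev and Pach and of Ellenberg and Gijswijt. Suppose that $M$ triples $(a_{j},b_{j},c_{j})$ of vectors in $\F_{2}^{r}$ satisfy $a_{i}+b_{j}+c_{k}=0$ if and only if $i=j=k$. Then
\begin{equation}\label{tricolor}
M\leq6\binom{r}{\lfloor r/3\rfloor}\leq6\cdot2^{\eta r},\qquad\eta=\log_{2}3-\tfrac{2}{3}=0.9182\ldots
\end{equation}

\begin{proof}[Proof of Proposition~\ref{oddword}]
Let $h$ be the given system. There is a nondegenerate $[\![17,9,4]\!]$ code \cite{CRSS}. Its generators are the rows of a $(17,8)$ check system $h'$ whose puncture code contains the all-ones word. Let $\phi\colon\F_{2}^{8}\to\F_{2}^{r}$ be a uniformly random injective linear map. Call $e\in V^{M}$ a \emph{conflict} if $0<\wt(e)\leq d-2$ and $h(e)$ lies in the image of $\phi$. For each $e$ in this range of weights, $h(e)\neq0$, so $e$ is a conflict with probability $255/(2^{r}-1)\leq2^{8-r}$.

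If $d=3$, the $3M$ vectors of weight one have distinct nonzero images under $h$. Hence $3M\leq2^{r}-1$, and the expected number of conflicts is at most $255$.

If $d=4$, consider the triples $(x_{j},z_{j},x_{j}+z_{j})$ from Eq.~\eqref{binaryomega}. Unless $i=j=k$, the sum $x_{i}+z_{j}+(x_{k}+z_{k})$ is the image under $h$ of a vector of weight two or three, so it is nonzero. Eq.~\eqref{tricolor} therefore gives $2^{-r}\leq(6/M)^{1/\eta}$. There are at most $5M^{2}$ vectors of weight one or two, so the expected number of conflicts is at most
\begin{equation}
5M^{2}\cdot2^{8-r}\leq CM^{2-1/\eta}\leq CM^{0.912},\qquad C=1280\cdot6^{1/\eta}.
\end{equation}

Fix $\phi$ with at most the expected number of conflicts. Delete from $h$ one position in the support of each conflict, and then append $17$ positions carrying the maps $\phi\circ h'_{j}$. The number $M'$ of positions satisfies the stated bound.

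We check that the result is a check system. Let $(e,e')$ have weight less than $d$ and satisfy $h(e)+\phi(h'(e'))=0$, where $e$ is supported on the remaining old positions and $e'$ on the new ones. If both parts were nonzero, $e$ would be a conflict, and no conflict remains. If one part is zero, then so is the other, because $h$ and $h'$ are check systems and $\phi$ is injective.

Finally, let $\Omega'_{j}$ denote the matrices of $h'$. By Eq.~\eqref{binaryomega}, the matrices of the new positions are $\phi\,\Omega'_{j}(1)\,\phi^{T}$, and these sum to zero. The new positions thus support a word of weight $17$ in the puncture code.
\end{proof}

\end{document}
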